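# Nash Equilibria of Large Linear-Quadratic Games Self-Organize to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Nash equilibria of the $N$-agent game behind the linear-quadratic mean-field game of Fu, Yang, Chen and Wang, within their class of policies that are affine in the agent's own state. In every dimension, equilibria of bounded cost can stay away from the mean-field equilibrium only by becoming marginally stable. This does happen. In the scalar game we find a sharp threshold beyond which every equilibrium has spectral gap of order $1/N$ and an average state that fluctuates at order one, although there is no common noise. In general dimension we identify a limit game for such critical equilibria, in which each agent retains an influence of order one. We also construct strict critical equilibria in games with arbitrarily weak dynamic coupling whose mean-field limit has a dominant policy.

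## 1 Introduction

A mean-field game replaces a large population with a continuum. The replacement rests on two expectations: the population average stops fluctuating, and no single agent can move it. Fu et al. (2019) start from $N$ agents whose linear dynamics are coupled through their average state, pass to the continuum, and show that actor-critic learns the resulting equilibrium. Their method uses a separation property. The equilibrium gain $K^*$ is that of an ordinary linear-quadratic regulator (LQR), and the coupling affects only the intercept.

However, since $K^*$ ignores the coupling, nobody in the continuum game is responsible for the stability of the average. In the $N$-agent game, an agent who destabilizes the average pays an infinite cost. We therefore ask: *who keeps the population stable, and by what margin?*

We show that the agents may do it together, with a margin of order $1/N$. If the spectral gap is $g$, the average has variance of order $1/(Ng)$, and one agent can change $g$ by order $1/N$. At $g=\kappa/N$ both expectations above fail. Equilibrium selects this scale without any tuning of parameters.

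- In every dimension, an equilibrium of bounded cost, symmetric or not, differs from the mean-field equilibrium by at most a constant times the variance of the average (Theorem 3.1).
- In the scalar game this difference has exact order $N^{-1}$, $N^{-1/2}$ or $1$ for every equilibrium. In the last regime we compute the symmetric limit (Theorem 3.2).
- In general dimension, symmetric equilibria with a simple critical mode are governed by an explicit limit game (Theorem 4.2). They branch off at the stability threshold (Theorem 4.3). They also occur when the contraction constant of Fu et al. is arbitrarily small (Theorem 4.4).

**Related Work.** For ergodic games in stationary own-state feedback, convergence to the mean-field game was proved by Lasry and Lions (2007), Feleqi (2013), Bardi and Priuli (2014) and Arapostathis et al. (2017). Tangpi and Zhang (2026) obtain rates for open-loop equilibria under displacement monotonicity. In these works the agents interact only through their costs. Lacker (2020) treats closed-loop equilibria on a finite horizon, and Huang and Zhou (2019) treat linear-quadratic games with full-state feedback.

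Known failures of convergence use punishment by agents who observe the others (Doncel et al., 2019; Cardaliaguet and Rainer, 2020), roles that rotate over time (Tangpi and Zhang, 2026), or multiple mean-field equilibria (Nutz et al., 2020). Here the mean-field equilibrium is unique, and each agent uses a fixed affine function of its own current state. To our knowledge, neither a failure of convergence in this class nor the limit that replaces it has been described.

The separation of gain and intercept is from Fu et al. (2019). Plank and Zhang (2026) use such a separation, together with potential functions, for finitely many agents with uncoupled dynamics. The idea that independent shocks survive aggregation near a critical point goes back to Jovanovic (1987) and Bak et al. (1993); see Bouchaud (2024) for a survey. The closest antecedent in spirit is Elliott et al. (2022), where equilibrium investment places a static supply network at a critical point. Our scalar transition resembles condensation in the spherical model (Berlin and Kac, 1952). The Ornstein–Uhlenbeck limit of an autoregression with root $1-\kappa/N$ is classical (Phillips, 1987); here that root is an equilibrium outcome.

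**Notations.** We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $w^{\mathsf H}$ for the conjugate transpose. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, the agent or the equilibrium. Such estimates are asserted for large $N$.

## 2 Linear-Quadratic Game with Finitely Many Agents

**Problem 2.1 ($N$-Agent Game).** Agent $i\in\{1,\dots,N\}$ chooses $K_i\in\mathbb R^{k\times m}$ and $b_i\in\mathbb R^k$. With $\bar x_t=N^{-1}\sum_jx_t^j$ and deterministic initial states,
$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+d+\omega^i_t,\qquad u^i_t=-K_ix^i_t+b_i+\sigma\eta^i_t,$$
where all $\omega^i_t\sim\mathcal N(0,\Psi_\omega)$ and $\eta^i_t\sim\mathcal N(0,I)$ are independent. Agent $i$ minimizes
$$J^i=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\big[(x^i_t)^\top Qx^i_t+(u^i_t)^\top Ru^i_t+\bar x_t^\top\bar Q\bar x_t\big].$$

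Put $F_K=A-BK$, $G_K=F_K+\bar A$, $Q_K=Q+K^\top RK$ and $\Psi=\Psi_\omega+\sigma^2BB^\top$. The joint state has transition matrix
$$M=\operatorname{diag}(F_{K_1},\dots,F_{K_N})+N^{-1}\mathbf 1\mathbf 1^\top\otimes\bar A.$$

**Definition 2.2.** A gain $K$ is *stabilizing* if $\rho(F_K)<1$. A profile is *stable* if $\rho(M)<1$. A *Nash equilibrium* is a stable profile in which each $(K_i,b_i)$ minimizes $J^i$ given the other policies. It is *strict* if these minimizers are unique.

We recall the mean-field game. Let $(\Lambda(\mu),\Gamma(\mu))$ be the pair $(x,u)$ minimizing $x^\top Qx+u^\top Ru$ subject to $x=Ax+Bu+\bar A\mu+d$. Both maps are affine.

**Assumption 2.3.** Throughout, $Q,R,\Psi_\omega\succ0$, $\bar Q\succeq0$, the pair $(A,B)$ is stabilizable, and $\Lambda$ has exactly one fixed point $\mu^*$.

The LQR cost $J_1(K)=\sum_{t\ge0}\operatorname{tr}[Q_KF_K^t\Psi(F_K^t)^\top]$ is finite exactly on the stabilizing gains, is smooth there, and has compact sublevel sets. Its minimizer $K^*$ satisfies
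$$\|K-K^*\|^2\lesssim J_1(K)-J_1(K^*)\lesssim\|\nabla J_1(K)\|^2\tag{2.1}$$
for all stabilizing $K$ (Fazel et al., 2018; Fu et al., 2019, Lemmas D.2 and D.4). The mean-field equilibrium has state $\mu^*$, gain $K^*$ and intercept $b^*=\Gamma(\mu^*)+K^*\mu^*$. It depends on neither $\bar Q$ nor $\Psi$. We set
$$\rho^*=\rho(A+\bar A-BK^*).$$

For a stable profile, let $\mu_i,\nu_i,\bar\mu$ be the stationary means of $x^i,u^i,\bar x$, and let $V=\operatorname{tr}\operatorname{Cov}(\bar x)$. Then
$$J^i=J_1^i+\big(\mu_i^\top Q\mu_i+\nu_i^\top R\nu_i+\bar\mu^\top\bar Q\bar\mu\big)+\sigma^2\operatorname{tr}R,\tag{2.2}$$
where $J^i_1=\operatorname{tr}[Q_{K_i}\operatorname{Cov}(x^i)+\bar Q\operatorname{Cov}(\bar x)]$ depends only on the gains. The *gain game* has costs $J_1^i$, set to $\infty$ at unstable profiles. Let $T_{ij}(z)$ be the blocks of $(zI-M)^{-1}$, and let $\bar T_j=N^{-1}\sum_iT_{ij}$.

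**Proposition 2.4 (Separation).** A stable profile is a (strict) Nash equilibrium if and only if its gains form a (strict) equilibrium of the gain game and, for every $i$,
$$R\nu_i+B^\top T_{ii}(1)^\top(Q\mu_i-K_i^\top R\nu_i)+B^\top\bar T_i(1)^\top\bar Q\bar\mu=0.\tag{2.3}$$

*Proof.* Deferred to §C.1.

## 3 Convergence or Criticality

### 3.1 A Dichotomy in Every Dimension

**Theorem 3.1 (Dichotomy).** Consider Nash equilibria along a sequence $N\to\infty$, with $\max_iJ^i$ bounded.

(i) We have $\max_i(\|K_i-K^*\|+\|b_i-b^*\|)+\|\bar\mu-\mu^*\|\lesssim V$.

(ii) If $\limsup\rho(M)<1$, then $V=O(1/N)$.

(iii) If $\rho^*>1$, then $\liminf V>0$ and $\rho(M)\to1$.

The constants may depend on the cost bound and, in (ii), on the stability margin.

*Proof.* Deferred to §B.1.

Thus equilibria of bounded cost that stay away from the mean-field policy become marginally stable, and their average violates the law of large numbers.

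### 3.2 Phase Transition in the Scalar Game

Let $m=k=1$, $B\ne0$ and $0<|\bar A|<2$. The upper bound is necessary for stability when $N\ge2$. Indeed, averaging a stable symmetric matrix $M$ over permutations gives a stable matrix with two eigenvalues that differ by $\bar A$. Put
$$r=R/B^2,\qquad c(f)=Q+r(A-f)^2,\qquad j(f)=c(f)/(1-f^2).$$

**Theorem 3.2 (Phase Transition).**

(i) For all large $N$, a symmetric Nash equilibrium exists.

(ii) Uniformly over all Nash equilibria, symmetric or not, and all agents $i$,
$$|K_i-K^*|\asymp V\asymp\frac1{N(1-\rho(M))}\asymp\begin{cases}N^{-1},&\rho^*<1,\\N^{-1/2},&\rho^*=1,\\1,&\rho^*>1.\end{cases}$$

(iii) Let $\bar A=a>0$ and $\rho^*>1$. Let $1/\kappa$ be the unique positive root $s$ of
$$[c(1-a)+\bar Q]s^2+[c'(1-a)+2c(1-a)/a]s+2j'(1-a)=0,\tag{3.1}$$
and let $\theta=a/(a+\kappa)$. Along symmetric equilibria,
$$A-BK_i\to1-a,\qquad N(1-\rho(M))\to\kappa,\qquad V\to\frac\Psi{2\kappa},\qquad\frac{\partial\bar\mu/\partial b_i}{\partial\mu_i/\partial b_i}\to\theta,$$
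and
$$\bar\mu\to\frac{r(1-A-\theta a)\,d}{Q+\theta\bar Q+r(1-A-\theta a)(1-A-a)}.\tag{3.2}$$

*Proof.* Deferred to §B.2.

At $\theta=0$, the expression in (3.2) is $\mu^*$. At $\theta=1$, it is the mean that a social planner would choose. The equilibrium has $0<\theta<1$: however large the population, an agent who shifts its own mean by one unit shifts the population mean by about $\theta$.

For example, take $A=B=\bar A=R=1$, $Q=1/2$ and $\bar Q=0$. Then $\Lambda\equiv0$, and the mean-field game predicts $K^*=1/2$, $\mu^*=0$ and a deterministic average. The symmetric equilibria instead satisfy
$$K_i\to1,\qquad\bar\mu\to-8d/15,\qquad V\to2\Psi/3,\qquad\theta=4/7.$$

Independent learners reach these gains when they follow the exact-gradient, continuous-time analogue of the actor update of Fu et al.

**Proposition 3.3 (Learning).** In the scalar game with $\bar Q=0$, start the flow $\dot K_i=-\partial_{K_i}J^i_1/\operatorname{Var}(x^i)$ from any stable profile. It remains stable and converges to the set of equilibria of the gain game. The estimates in Theorem 3.2(ii) hold on this set.

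*Proof.* Deferred to §C.2.

## 4 Critical Equilibria in General Dimension

### 4.1 The Limit Game

Call a stabilizing gain $K$ *critical* if $G_K$ has an algebraically simple eigenvalue $\lambda$ with $|\lambda|=1$, and all eigenvalues other than $\lambda,\bar\lambda$ lie in the open unit disc. Choose $v,w$ with $G_Kv=\lambda v$, $w^{\mathsf H}G_K=\lambda w^{\mathsf H}$ and $w^{\mathsf H}v=1$, both real if $\lambda$ is real. Let $n_\lambda=1$ if $\lambda$ is real and $n_\lambda=2$ otherwise. The triple $(\lambda,v,w)$ extends smoothly to nearby gains, and we put $h(K)=(|\lambda|^2-1)/2$.

For a stabilizing gain $L$, let $\xi=(\lambda I-F_L)^{-1}\bar Av$ and define
$$\ell_K(L)=\operatorname{Re}\big[\bar\lambda\,w^{\mathsf H}B(K-L)\xi\big],\qquad E_K(L)=\frac{n_\lambda}2(w^{\mathsf H}\Psi w)\big(\xi^{\mathsf H}Q_L\xi+v^{\mathsf H}\bar Qv\big),$$
$$\mathcal J_{K,\kappa}(L)=J_1(L)+\frac{E_K(L)}{\kappa-\ell_K(L)}.\tag{4.1}$$
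We set $\mathcal J_{K,\kappa}(L)=\infty$ if $\ell_K(L)\ge\kappa$ or $L$ is not stabilizing. Here $\kappa/N$ is the stability margin, $\ell_K(L)/N$ is the part of it consumed by an agent who deviates to $L$, and $E_K(L)$ measures that agent's exposure to the critical mode.

**Definition 4.1 (Critical Equilibrium).** A pair $(K,\kappa)$, with $K$ critical and $\kappa>0$, is a *critical equilibrium* if $K$ minimizes $\mathcal J_{K,\kappa}$. It is *regular* if this minimizer is unique, its Hessian is positive definite, and the map
$$(K',\kappa')\mapsto\big(\nabla\mathcal J_{K',\kappa'}(K'),\,h(K')\big)$$
has nonsingular Jacobian at $(K,\kappa)$.

**Theorem 4.2 (Critical Limit).**

(i) Let $(K,\kappa)$ be a regular critical equilibrium, with $\lambda\ne1$ or $d=0$. For all large $N$ there is a strict symmetric Nash equilibrium of bounded cost, with gain $K_N=K+O(1/N)$ and $N(1-\rho(M))\to\kappa$.

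(ii) Conversely, suppose the gains $K_N$ of symmetric Nash equilibria of bounded cost converge to a critical $K\ne K^*$. Then $N(1-\rho(M))\asymp1$, and $(K,\kappa)$ is a critical equilibrium for every limit point $\kappa$ of this sequence.

(iii) In (i), let $\lambda_N,w_N$ belong to $K_N$ and put $t=\lfloor Ns\rfloor$. In stationarity, the process
$$s\mapsto(\lambda_N/|\lambda_N|)^{-t}\,w_N^{\mathsf H}(\bar x_t-\bar\mu)$$
converges in finite-dimensional distributions to a stationary Ornstein–Uhlenbeck process with rate $\kappa$ and variance $w^{\mathsf H}\Psi w/(2\kappa)$. The limit is circular complex if $\lambda$ is not real.

(iv) Regular critical equilibria persist under small perturbations of all the data.

*Proof.* Deferred to §B.3.

When $\lambda$ is not real, the average therefore oscillates with an amplitude of order one. Its amplitude and phase wander on the time scale $N$.

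### 4.2 Existence

**Theorem 4.3 (Bifurcation).** Suppose $K^*$ is critical when $\bar A=\bar A_0$, with $w^{\mathsf H}B\ne0$. At $\bar A_0$, put
$$\alpha=\big\langle\nabla h(K^*),[\nabla^2J_1(K^*)]^{-1}\nabla E_{K^*}(K^*)\big\rangle.$$
The following hold for $\bar A$ sufficiently close to $\bar A_0$.

(i) If $\alpha(\rho^*-1)>0$, there is a regular critical equilibrium, with $1/\kappa\sim(\rho^*-1)/\alpha$ as $\bar A\to\bar A_0$.

(ii) If $\rho^*>1$, there is a regular critical equilibrium for $\bar Q=qI$ and all sufficiently large $q$.

*Proof.* Deferred to §B.4.

One might expect critical equilibria to require an unstable, or nearly unstable, mean-field equilibrium. They do not. Let $Z$ be the $5\times5$ shift, with $Ze_j=e_{j+1}$ for $j<5$ and $Ze_5=0$.

**Theorem 4.4 (Criticality under Weak Coupling).** Let $m=5$, $k=1$, $A=0$, $B=e_1$, $Q=I$, $R=1$ and $\bar A=\delta Z$. For every $\delta>0$, $d$ and $\sigma$, there are $\Psi_\omega\succ0$ and $\bar Q=qI$ for which the game has a regular critical equilibrium with non-real $\lambda$. Hence it has strict symmetric Nash equilibria of bounded cost with $K_N\to K\ne K^*$ and $\liminf V>0$.

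*Proof.* Deferred to §B.5.

In this game $K^*=0$ and $\rho^*=0$, and the constant in Assumption 3.1 of Fu et al. is $L_0=2\delta$. In the continuum, an action affects only the agent's first coordinate, which the mean field does not enter. The policy $(K^*,b^*)=(0,-d_1/2)$ is therefore optimal against every exogenous mean-field process. The critical equilibrium is sustained because scaling down the common feedback would destabilize the average.

## 5 Conclusion

A large population can settle, in exact Nash equilibrium, at distance of order $1/N$ from instability. It then generates its own aggregate noise, each agent keeps a nonvanishing influence, and $\bar Q$ affects the outcome. This does not contradict the learning theorem of Fu et al., which concerns the continuum game. It shows that their contraction condition does not force the equilibria of the finite game toward the policy that is learned.

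Our equilibria are relative to the policy class of Problem 2.1. In dimension above one, we have not classified asymmetric critical equilibria or limits with several critical modes. Whether a sample-based critic can learn critical equilibria also remains open.

## A Notations in the Appendix

We write $\oint$ for the average over the unit circle. A minimizer is *nondegenerate* if it is the only global minimizer and its Hessian is positive definite. Gradients of $\ell_K$, $E_K$ and $\mathcal J_{K,\kappa}$ are taken in $L$.

Since $\bar Av=(\lambda I-F_K)v\ne0$, we have $E_K>0$, and $\xi=v$ at $L=K$. The perturbation formula $d\lambda=-w^{\mathsf H}B\,dK\,v$ then gives $\nabla\ell_K(K)=\nabla h(K)$.

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

**Lemma B.1.** For every $C_0$ and all sufficiently large $N$, if $\max_{j\ne i}\|K_j\|\le C_0$ and $J^i_1\le C_0$, then $J_1(K_i)\le C_0+1$.

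*Proof.* Deferred to §D.1.

The gains are bounded, because $J^j\ge\operatorname{tr}(Q_{K_j}\Psi)$. By the lemma they lie in a compact set of stabilizing gains. So for some $r_0<1$, the functions $X_j(z)=(zI-F_{K_j})^{-1}$ are holomorphic and uniformly bounded on $|z|>r_0$. Put $\bar X=N^{-1}\sum_jX_j$ and $S=(I-\bar X\bar A)^{-1}$. The block equations for $(zI-M)^{-1}$ give
$$T_{ij}=\delta_{ij}X_i+X_i\bar A\bar T_j,\qquad\bar T_j=N^{-1}SX_j.$$

**Part 1. The influence of one agent.** On the unit circle let $s(z)=\|S(z)\|$. Both $X_j$ and $X_j^{-1}$ are bounded there, so Parseval's identity gives $V\asymp N^{-1}\oint s^2$.

The function $1/s=\sigma_{\min}(I-\bar X\bar A)$ is uniformly bounded and Lipschitz. Hence $s\gtrsim1$, and $s\ge\frac12\max s$ on an arc of length $\gtrsim1/\max s$. It follows that $\max s\lesssim\oint s^2\lesssim NV$. Also $V\le N^{-1}\sum_j\operatorname{tr}\operatorname{Cov}(x^j)\lesssim1$ by the cost bound. Thus, on the circle,
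$$\|T_{ij}-\delta_{ij}X_i\|+\|\bar T_j\|\lesssim s/N\lesssim V\lesssim1.\tag{B.1}$$

**Part 2. The gains.** We have
$$J^i_1=\sum_j\oint\operatorname{tr}\big[Q_{K_i}T_{ij}\Psi T_{ij}^{\mathsf H}+\bar Q\bar T_j\Psi\bar T_j^{\mathsf H}\big].$$
The derivatives of $T_{ij}$ and $\bar T_j$ with respect to $K_i$ in a direction $\Delta$ are $-T_{ii}B\Delta T_{ij}$ and $-\bar T_iB\Delta T_{ij}$.

By (B.1), each $j\ne i$ contributes $O(s^2/N^2)$ to the differentiated integrand. The term $j=i$ differs by $O(s/N)$ from the derivative of $\operatorname{tr}[Q_{K_i}X_i\Psi X_i^{\mathsf H}]$. Therefore
$$0=\nabla_{K_i}J^i_1=\nabla J_1(K_i)+O(V),$$
and (2.1) gives $\|K_i-K^*\|\lesssim V$.

**Part 3. The intercepts.** Freeze $\bar\mu$ and define $\varphi_i(b)=x^\top Qx+u^\top Ru$, where $x=X_i(1)(Bb+\bar A\bar\mu+d)$ and $u=b-K_ix$. This function is uniformly strongly convex, because $b=u+K_ix$. At its minimizer, $(x,u)=(\Lambda(\bar\mu),\Gamma(\bar\mu))$.

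The cost bound controls all the means, so (2.3) and (B.1) give $\nabla\varphi_i(b_i)=O(V)$. Hence $(\mu_i,\nu_i)=(\Lambda(\bar\mu),\Gamma(\bar\mu))+O(V)$. Averaging over $i$ gives $\bar\mu=\Lambda(\bar\mu)+O(V)$, so $\bar\mu=\mu^*+O(V)$ by Assumption 2.3. Finally $b_i=\nu_i+K_i\mu_i=b^*+O(V)$. This proves (i).

**Part 4. The spectrum.** The functions $D_N=\det(I-\bar X\bar A)$ form a normal family on $\{|z|>r_0\}\cup\{\infty\}$ and equal $1$ at $\infty$. Their zeros there are eigenvalues of $M$, since
$$\det(zI-M)=D_N(z)\prod_j\det(zI-F_{K_j}).$$

Suppose $\rho(M)\le r_1$ for large $N$, where $r_0<r_1<1$. By Hurwitz's theorem, every limit of $D_N$ is zero-free on $|z|>r_1$. So $s\lesssim1$, which proves (ii).

Suppose $\rho^*>1$ and $V\to0$ along a subsequence. By (i), $D_N\to\det(zI-G_{K^*})/\det(zI-F_{K^*})$, which has a zero in $|z|>1$. Hurwitz's theorem then contradicts stability. Thus $\liminf V>0$, and (ii), applied to subsequences, gives $\rho(M)\to1$. ∎

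### B.2 Proof of Theorem 3.2

Changing the signs of $A,B,\bar A$ replaces $M$ with $-M$ and preserves the gain game. In Parts 1–3 we therefore take $\bar A=a\in(0,2)$. Put $f_i=A-BK_i$ and $f^*=A-BK^*$, so that $M=\operatorname{diag}(f_i)+\frac aN\mathbf 1\mathbf 1^\top$.

**Part 1. First-order conditions.** Stability means $I\pm M\succ0$. Let $P=(I-M)^{-1}$, $p_i=P_{ii}$ and $y_i=(P\mathbf 1)_i/N$. Define $\tilde p_i,\tilde y_i$ in the same way from $\tilde P=(I+M)^{-1}$. The stationary covariance is $\Psi(P+\tilde P)/2$, so
$$2J^i_1/\Psi=c(f_i)(p_i+\tilde p_i)+\bar Q\,\mathbf 1^\top(P+\tilde P)\mathbf 1/N^2.$$

By Schur complements, $p_i=1/(f_+-f_i)$ and $\tilde p_i=1/(f_i-f_-)$, where $f_\pm$ do not depend on $f_i$. The second derivative of $c(f)/(f_+-f)$ is $2c(f_+)/(f_+-f)^3>0$, and similarly for $f_-$. Matrix inversion is convex on positive definite matrices. So $J_1^i$ is strictly convex in $f_i$, and the same computation gives $j''>0$.

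A stable profile is therefore an equilibrium of the gain game exactly when, for all $i$,
$$c'(f_i)(p_i+\tilde p_i)+c(f_i)(p_i^2-\tilde p_i^2)+\bar Q(y_i^2-\tilde y_i^2)=0.\tag{B.2}$$
At a symmetric profile $f\in(-1,1-a)$,
$$y=\frac1{N(1-f-a)},\quad p=\frac{1-1/N}{1-f}+y,\quad\tilde y=\frac1{N(1+f+a)},\quad\tilde p=\frac{1-1/N}{1+f}+\tilde y.\tag{B.3}$$
The left side of (B.2) tends to $-\infty$ as $f\downarrow-1$ and to $+\infty$ as $f\uparrow1-a$. So the gain game has a symmetric equilibrium for every $N\ge2$.

**Part 2. A priori bounds.** Take any equilibrium of the gain game. Since $|M_{ii}|<1$, we have $-1-a/N<f_i<1$. Thus $c(f_i)\asymp1$ and $c'(f_i)=O(1)$, and (B.2) implies
$$p_i\lesssim1+\tilde p_i+|\tilde y_i|,\qquad\tilde p_i\lesssim1+p_i+|y_i|.\tag{B.4}$$

Let $g_i=1/(1-f_i)$ and $H=\frac aN\sum_ig_i$. Since $\det(I-M)>0$, we have $H<1$. With $\tau=a/(N(1-H))>a/N$, the Sherman–Morrison formula gives
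$$P=\operatorname{diag}(g)+\tau gg^\top,\qquad p_i=g_i+\tau g_i^2,\qquad y_i=\tau g_i/a.$$
In particular, (B.4) gives
$$\tilde p_i\lesssim1+\tau\quad\text{whenever }f_i\le0.\tag{B.5}$$

Let $\tilde\tau=\frac aN(1-\frac aN\mathbf 1^\top\tilde P\mathbf 1)$. The identity $(I+M)\tilde P=I$ gives $(1+f_i)\tilde y_i=\tilde\tau/a$ and $(1+f_i)\tilde p_i+a\tilde y_i=1$. For $f_i>-1$ and $\tilde g_i=1/(1+f_i)$, these read
$$\tilde p_i=\tilde g_i-\tilde\tau\tilde g_i^2,\qquad\tilde y_i=\tilde\tau\tilde g_i/a.\tag{B.6}$$
If all $f_i>-1$, then $\tilde\tau=a/(N+a\sum_i\tilde g_i)\in(0,a/N)$. If some $f_i\le-1$, we use $\tilde\tau=(1+f_i)-(1+f_i)^2\tilde p_i$, together with $|1+f_i|<a/N$ and (B.5). In both cases $|\tilde\tau|\lesssim1/N+\tau/N^2$.

Suppose $\tau\ge1$. Then $H\ge1-a/N$. The largest $f_i$ is at least $1-a/H$, which is bounded away from $-1$ because $a<2$. For this agent, (B.4) and (B.6) give $\tau/4\le p_i\lesssim1+\tau/N^2$. Hence $\tau\lesssim1$ in all cases.

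Now $\tilde p_i\ge1/(I+M)_{ii}=1/(1+f_i+a/N)$, so (B.5) keeps every $f_i$ away from $-1$. Then (B.4) and (B.6) give $g_i\le p_i\lesssim1$. We conclude that all $f_i$ lie in a fixed compact subset of $(-1,1)$, and that
$$0<\tilde\tau<a/N<\tau\lesssim1.$$

**Part 3. The three regimes.** Divide (B.2) by $p_i+\tilde p_i$ and use $(1-f_i^2)j'(f_i)=c'(f_i)+c(f_i)(g_i-\tilde g_i)$. This gives
$$-(1-f_i^2)j'(f_i)=c(f_i)(\tau g_i^2+\tilde\tau\tilde g_i^2)+\bar Q\frac{y_i^2-\tilde y_i^2}{p_i+\tilde p_i}\asymp\tau,$$
where we used $\tilde y_i^2=O(N^{-2})$. Since $j'(f^*)=0$ and $j''>0$, we obtain $f^*-f_i\asymp\tau$ for every $i$. Moreover,
$$V=\frac\Psi{2N}\sum_i(y_i+\tilde y_i)\asymp\tau,\qquad\frac1{1-\rho(M)}=\max(\|P\|,\|\tilde P\|)\asymp N\tau,$$
because $\tilde P\preceq\operatorname{diag}(\tilde g)$.

Let $H^*=a/(1-f^*)$. Then $H^*-1$ has the sign of $\rho^*-1$, and
$$H^*-1+\frac a{N\tau}=H^*-H\asymp\tau.$$
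If $H^*<1$, positivity of the left side gives $\tau\lesssim1/N$. If $H^*=1$, then $\tau\asymp N^{-1/2}$. If $H^*>1$, then $\tau\gtrsim1$. Together with Part 2, this proves (ii).

**Part 4. Symmetric limits and intercepts.** In the setting of (iii), Parts 2 and 3 give $\rho(M)=f+a$ and $N(1-f-a)\asymp1$. By (B.2) and (B.3), every limit point of $y$ solves (3.1). That equation has exactly one positive root, since $1-a<f^*$ implies $j'(1-a)<0$. Thus $y\to1/\kappa$ and $p\to p_\infty=1/a+1/\kappa$. This gives the first four limits in (iii), the fourth being that of $y/p$.

Now allow either sign of $\bar A$, and let $\theta_N=\bar T_i(1)/T_{ii}(1)$. Changing $b_i$ moves $(\mu_i,\bar\mu,B\nu_i)$ in the direction $(1,\theta_N,1-A-\theta_N\bar A)$. At a symmetric profile $B\nu_i=(1-A-\bar A)\bar\mu-d$, so (2.3) becomes
$$D(\theta_N)\bar\mu=r(1-A-\theta_N\bar A)d,\qquad D(\theta)=Q+\theta\bar Q+r(1-A-\theta\bar A)(1-A-\bar A).$$
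Every value of $\bar\mu$ is attained by a common intercept. It remains to show that $D(\theta_N)$ has a nonzero limit.

Outside the setting of (iii), $\theta_N\to0$: it equals $y/p$ if $\bar A>0$, and equals $\tilde y/\tilde p$ of the sign-reversed game if $\bar A<0$. Also $D(0)\ne0$ by Assumption 2.3, since $\Lambda(\mu)=r(1-A)(\bar A\mu+d)/(Q+r(1-A)^2)$.

In the setting of (iii), $(1-\theta)a=1/p_\infty$. Hence $D(\theta)=c+\theta\bar Q+c'/(2p_\infty)$, with $c,c'$ evaluated at $1-a$. The limit of (B.2) gives $-c'\le(c+\theta^2\bar Q)p_\infty$, so $D(\theta)\ge c/2>0$. This proves (i) and (3.2). ∎

### B.3 Proof of Theorem 4.2

**Lemma B.2.** Let $K$ be critical and let $\mathcal L$ be a compact set of stabilizing gains. There are functions $J^\epsilon,E^\epsilon,\ell^\epsilon$, smooth in $(L,K',\epsilon)$ near $\mathcal L\times\{K\}\times\{0\}$, that equal $J_1(L),E_{K'}(L),\ell_{K'}(L)$ at $\epsilon=0$ and have the following property. If one agent uses $L$ and the others use $K'$, its cost in the gain game is
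$$\mathcal J^\epsilon_{K',\kappa'}(L)=J^\epsilon+\frac{E^\epsilon}{\kappa'-\ell^\epsilon},\qquad\text{with }\epsilon=1/N,\quad\kappa'=-Nh(K'),$$
when the denominator is positive, and is infinite otherwise.

*Proof.* Deferred to §D.2.

**Part 1. Proof of (i).** Treat $\kappa'$ as a free variable. By regularity and the implicit function theorem, the equations
$$\nabla\mathcal J^\epsilon_{K',\kappa'}(K')=0,\qquad h(K')+\epsilon\kappa'=0$$
have a solution $(K_N,\kappa_N)=(K,\kappa)+O(1/N)$ at $\epsilon=1/N$. The symmetric profile with gain $K_N$ is stable, since $\kappa_N>0$, and $N(1-\rho(M))\to\kappa$.

Let $f_N(L)$ be the gain-game cost of an agent who deviates to $L$. By Lemma B.2, $f_N\to\mathcal J_{K,\kappa}$ in $C^2$ near $K$, and $\nabla f_N(K_N)=0$. If $f_N(L_N)$ is bounded, Lemma B.1 gives a subsequence converging to a stabilizing $L$. Since $E_K>0$, Lemma B.2 gives $f_N(L_N)\to\mathcal J_{K,\kappa}(L)$ in $(0,\infty]$ along it. By Lemma E.1, $K_N$ is the unique best response in the gain game.

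If $d=0$, zero intercepts solve (2.3). If $\lambda\ne1$, then
$$\bar T_i(1)=N^{-1}(I-G_{K_N})^{-1}\to0,\qquad T_{ii}(1)\to(I-F_K)^{-1}.$$
Equation (2.3) and $\mu=(A+\bar A)\mu+B\nu+d$ form a square linear system in the common means $(\mu,\nu)$. As in Part 3 of §B.1, its limit is equivalent to $(\mu,\nu)=(\Lambda(\mu),\Gamma(\mu))$, which has a unique solution. So for large $N$ the system has a bounded solution. Take $b=\nu+K_N\mu$ and apply Proposition 2.4.

**Part 2. Proof of (ii).** Theorem 3.1(i) and the cost bound give $V\asymp1$. Let $\kappa_N=-Nh(K_N)$. Splitting off the eigenvalues $\lambda_N,\bar\lambda_N$ gives
$$V=\frac1N\sum_{t\ge0}\operatorname{tr}\big[G_{K_N}^t\Psi(G_{K_N}^t)^\top\big]=\frac{n_\lambda(w^{\mathsf H}\Psi w)\|v\|^2+o(1)}{2\kappa_N}+O(1/N).$$
Hence $\kappa_N\asymp1$ and $N(1-\rho(M))=\kappa_N+o(1)$. For each fixed $L$ with $\mathcal J_{K,\kappa}(L)<\infty$, Lemma B.2 lets us pass to the limit in $f_N(K_N)\le f_N(L)$.

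**Part 3. Proof of (iii) and (iv).** The sequence $\zeta_t=w_N^{\mathsf H}(\bar x_t-\bar\mu)$ is a centered Gaussian autoregression with coefficient $\lambda_N$ and innovation variance $w_N^{\mathsf H}\Psi w_N/N$. Therefore
$$\mathbb E\,\zeta_{t+n}\bar\zeta_t=\lambda_N^n\,\frac{w_N^{\mathsf H}\Psi w_N}{2\kappa_N},\qquad|\lambda_N|^{\lfloor Ns\rfloor}\to e^{-\kappa s}.$$
If $\lambda$ is not real, then $\lambda^2\ne1$, and $\mathbb E\,\zeta_{t+n}\zeta_t=O(1/N)$ uniformly in $n$. This proves (iii).

For (iv), the implicit function theorem continues $(K,\kappa)$ to nearby data. Lemma E.1 applies because $\mathcal J\ge J_1$, and $J_1$ is coercive and jointly lower semicontinuous in the gain and the data. ∎

### B.4 Proof of Theorem 4.3

**Lemma B.3.** Let $K$ be critical, $p>0$ and $\bar Q_0\succ0$. Suppose that:

(a) $K$ is a nondegenerate minimizer of $J_1+p\ell_K$ over the stabilizing gains;

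(b) the map $(K',p')\mapsto(\nabla J_1(K')+p'\nabla h(K'),h(K'))$ has nonsingular Jacobian at $(K,p)$;

(c) for some $C$, we have $p|\ell_{K'}(L)|\le J_1(L)/2+C$ for all stabilizing $L$ and all critical $K'$ near $K$.

Then for $\bar Q=q\bar Q_0$ and all large $q$, there is a regular critical equilibrium. Its gain tends to $K$ as $q\to\infty$.

*Proof.* Deferred to §D.3.

**Part 1. Proof of (i).** With $s=1/\kappa$, stationarity in (4.1) reads
$$\nabla J_1(K)+s\nabla E_K(K)+s^2E_K(K)\nabla h(K)=0.$$
By (2.1), $\nabla^2J_1(K^*)\succ0$. So this equation has a smooth solution $K(s,\bar A)$ with $K(0,\bar A)=K^*$.

The function $s\mapsto h(K(s,\bar A))$ equals $((\rho^*)^2-1)/2$ at $s=0$, and its derivative at $(0,\bar A_0)$ is $-\alpha$. It therefore has a zero $s\sim(\rho^*-1)/\alpha>0$, at which the Jacobian in Definition 4.1 is nonsingular. As $\bar A\to\bar A_0$, we have $\mathcal J_{K,1/s}\ge J_1$ and $\mathcal J_{K,1/s}\to J_1$ in $C^2$ near $K^*$. Lemma E.1 completes the proof.

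**Part 2. Proof of (ii).** We have $\nabla h(K^*)\ne0$. Indeed $w^{\mathsf H}B\ne0$, and as $\Delta$ ranges over real matrices, $\Delta v$ ranges over $\mathbb R^k$ if $\lambda$ is real and over $\mathbb C^k$ otherwise.

Repeat Part 1 for the equations $\nabla J_1+p\nabla h=0$ and $h=0$. The role of $\alpha$ is played by $\langle\nabla h,(\nabla^2J_1)^{-1}\nabla h\rangle>0$. For $\rho^*>1$ we obtain a critical $K$ and $p>0$ satisfying (b), with $(K,p)\to(K^*,0)$ as $\bar A\to\bar A_0$.

Let $|\lambda|=1$ and $\Phi=\sum_tF_L^t\Psi(F_L^t)^\top$. For a unit vector $y$ and $e=(\bar\lambda I-F_L^\top)y$,
$$y^{\mathsf H}\Psi y=y^{\mathsf H}\Phi y-(\bar\lambda y-e)^{\mathsf H}\Phi(\bar\lambda y-e)\le2\|\Phi\|\|e\|.$$
Hence $\|(\lambda I-F_L)^{-1}\|\lesssim J_1(L)$. Since $w^{\mathsf H}B(K-L)\xi=w^{\mathsf H}\bar A(\xi-v)$, we get $|\ell_{K'}(L)|\lesssim J_1(L)$, uniformly for critical $K'$ near $K^*$ and $\bar A$ near $\bar A_0$. For small $p$ this gives (c), and with Lemma E.1 it gives (a). Apply Lemma B.3. ∎

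### B.5 Proof of Theorem 4.4

**Part 1. Explicit formulas.** Divide the $j$-th state coordinate by $\delta^{j-1}$. In the new coordinates $\bar A=Z$, $B=e_1$, $Q=\operatorname{diag}(\delta^{2j-2})$ and $\bar Q=qQ$. The linear part of $\Lambda$ is $Z$, so Assumption 2.3 holds.

For a row vector $L$ we have $F_L=-e_1L$, so $L$ is stabilizing exactly when $|L_1|<1$. Solving the Lyapunov equation gives
$$J_1(L)=\operatorname{tr}(Q\Psi)+\frac{2L\Psi L^\top}{1-L_1^2}.$$
The matrix $G_K$ is the companion matrix of $\chi_K(z)=z^5+K_1z^4+\dots+K_5$. Take $v=(\lambda^4,\dots,\lambda,1)^\top$. Comparing the two formulas for $\partial\lambda/\partial K_5$ gives $w^{\mathsf H}e_1=1/\chi_K'(\lambda)$. Solving for $\xi$ gives $\xi=v-e_1\chi_L(\lambda)/(\lambda+L_1)$. Therefore
$$\ell_K(L)=-\operatorname{Re}\frac{\bar\lambda(\lambda+K_1)\chi_L(\lambda)}{(\lambda+L_1)\chi_K'(\lambda)}.\tag{B.7}$$

**Part 2. The gain.** Choose $K=(0,\frac32,\frac{37}{40},\frac7{20},\frac45)$, so that
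$$\chi_K(z)=\big(z^2-\tfrac12z+1\big)\big(z^3+\tfrac12z^2+\tfrac34z+\tfrac45\big).$$
By the Schur–Cohn test, a real cubic $z^3+a_1z^2+a_2z+a_3$ has all roots in the open unit disc if $|a_1+a_3|<1+a_2$ and $|a_2-a_1a_3|<1-a_3^2$. Here these read $1.3<1.75$ and $0.35<0.36$. So $K$ is critical, with $\lambda=e^{i\vartheta}$ and $\cos\vartheta=1/4$. Moreover,
$$\begin{aligned}\operatorname{Re}[\bar\lambda^4\chi_K'(\lambda)]&=2\sin\vartheta\,\big(\sin\vartheta+\tfrac12\sin2\vartheta+\tfrac34\sin3\vartheta+\tfrac45\sin4\vartheta\big)\\&=2\sin^2\vartheta\,\big(1+\tfrac14-\tfrac9{16}-\tfrac7{10}\big)<0.\end{aligned}$$
Thus $\beta=-\operatorname{Re}[\lambda^4/\chi_K'(\lambda)]$ is positive. Since $\chi_{sK}(\lambda)=(1-s)\lambda^5$, formula (B.7) gives $\ell_K(sK)=(1-s)\beta$. The row vector $\gamma=\nabla\ell_K(K)$ therefore satisfies $\gamma K^\top=-\beta$.

**Part 3. The noise.** Let $P$ be the orthogonal projection onto $K^\perp$, and take
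$$\Psi=\Psi_n=\gamma^\top\gamma/(2\beta)+nP\succ0.$$
We verify the conditions of Lemma B.3 with $p=2$ and $n$ large.

For (c), note that $|\lambda+L_1|\ge|\operatorname{Im}\lambda|$. So (B.7) gives $|\ell_{K'}(L)|\lesssim1+\|L\|$ for $K'$ near $K$, whereas $J_1(L)\gtrsim\|L\|^2$.

For (b), $\nabla^2(J_1+2h)(K)$ is a fixed matrix plus $4nP$. Since $\gamma K^\top\ne0$, it is positive definite on $\gamma^\perp$ for large $n$. The Jacobian is this matrix bordered by $\gamma$, so it is nonsingular.

For (a), write $J_1+2\ell_K=\operatorname{tr}(Q\Psi_n)+2\varphi_n$, where
$$\varphi_n(L)=\frac{L\Psi_nL^\top}{1-L_1^2}+\ell_K(L).$$
The functions $\varphi_n$ increase with $n$ and have compact sublevel sets. Since $K_1=0$ and $K\Psi_n=-\gamma/2$,
$$\nabla\varphi_n(K)=0,\qquad\varphi_n(sK)=\tfrac\beta2\big[1+(s-1)^2\big],\qquad\nabla^2\varphi_n(K)=\nabla^2\varphi_1(K)+2(n-1)P.$$
The Hessian is positive along $K$, so it is positive definite for all $n\ge n_0$, for some $n_0$. By monotonicity there is an open neighborhood $U$ of $K$ such that $\varphi_n>\beta/2$ on $U\setminus\{K\}$ for all $n\ge n_0$.

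The compact sets $\{\varphi_n\le\beta/2\}\setminus U$ decrease with $n$. A point in all of them must satisfy $LP=0$. It is then a multiple of $K$, and so equals $K$, which is impossible. Hence these sets are empty for large $n$, which proves (a).

Lemma B.3 gives a regular critical equilibrium with non-real eigenvalue. Multiplying $\Psi$ by a constant multiplies (4.1) by that constant, so we can arrange $\Psi_\omega=\Psi-\sigma^2BB^\top\succ0$. Theorem 4.2 gives the remaining assertions. ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 2.4

Suppose agent $i$ deviates from a stable profile and makes it unstable. Take an eigenvector of the new matrix $M$ whose eigenvalue has modulus at least $1$. Its $i$-th block is nonzero, since otherwise it would be an eigenvector of the original matrix with the same eigenvalue. So the $i$-th block row of $M^t$ is bounded away from zero. As $\Psi,Q\succ0$, the deviation has infinite cost.

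For any deviation gain that keeps the profile stable, varying $b_i$ sweeps out all solutions $(\mu_1,\dots,\mu_N,\nu_i)$ of
$$\mu_i=A\mu_i+B\nu_i+\bar A\bar\mu+d,\qquad\mu_j=F_{K_j}\mu_j+Bb_j+\bar A\bar\mu+d\quad(j\ne i).$$
Indeed, a given solution is attained by $b_i=\nu_i+K_i\mu_i$. This set does not depend on $K_i$, so neither does the minimum over $b_i$ of the bracket in (2.2). The bracket is strictly convex in $b_i$, and half its gradient is the left side of (2.3). ∎

### C.2 Proof of Proposition 3.3

In the notation of §B.2, let $U=\sum_i\log c(f_i)-\log\det(I-M^2)$. Its sublevel sets are compact subsets of the stable profiles, and
$$\partial_{f_i}J^i_1/\operatorname{Var}(x^i)=c'(f_i)+c(f_i)(p_i-\tilde p_i)=c(f_i)\,\partial_{f_i}U.$$
Along the flow, $\dot U=-B^2\sum_ic(f_i)(\partial_{f_i}U)^2$. The flow thus exists for all time and remains stable. By LaSalle's principle it approaches the critical set of $U$, which is the solution set of (B.2). Parts 2 and 3 of §B.2 apply to every such solution. ∎

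## D Proofs of Lemmas

### D.1 Proof of Lemma B.1

The gain $K_i$ is bounded, since $J_1^i\ge\operatorname{tr}(Q_{K_i}\Psi)$. Induction on $t$ gives $(M^t)_{jl}=\delta_{jl}F_{K_j}^t+O_t(1/N)$ for all $j,l$. Let $J_1^{(n)}$ be the sum of the first $n$ terms of $J_1$. Since $\operatorname{Cov}(x^i)\succeq\sum_{t<n}(M^t)_{ii}\Psi(M^t)_{ii}^\top$, we obtain
$$J_1^{(n)}(K_i)\le C_0+O_n(1/N).$$
The compact sets $\{J_1^{(n)}\le C_0+1/2\}$ decrease to a subset of the open set $\{J_1<C_0+1\}$. So one of them lies in that open set. Fix this $n$ and take $N$ large. ∎

### D.2 Proof of Lemma B.2

Let agent $1$ be the one who uses $L$. The centered pair $(x^1,\bar x)$ is an autoregression with transition and noise covariance matrices
$$\mathcal M=\begin{pmatrix}F_L&\bar A\\\epsilon B(K'-L)&G_{K'}\end{pmatrix},\qquad W_\epsilon=\begin{pmatrix}\Psi&\epsilon\Psi\\\epsilon\Psi&\epsilon\Psi\end{pmatrix}.$$
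The remaining eigenvalues of $M$ are those of the stable matrix $F_{K'}$. When $\mathcal M$ is stable, the cost is $\sum_t\operatorname{tr}[\mathcal Q\mathcal M^tW_\epsilon(\mathcal M^t)^{\mathsf H}]$, where $\mathcal Q=\operatorname{diag}(Q_L,\bar Q)$.

Let $\lambda,v,w,\xi$ belong to $K'$. At $\epsilon=0$, the eigenvalue $\lambda$ of $\mathcal M$ is simple, with right eigenvector $\hat v=(\xi;v)$ and left eigenvector $(0;w)$. It continues smoothly to an eigenvalue $\lambda_\epsilon$ with spectral projection $P_\epsilon$, and
$$\lambda_\epsilon=\lambda+\epsilon\,w^{\mathsf H}B(K'-L)\xi+O(\epsilon^2).$$
All eigenvalues other than $\lambda_\epsilon,\bar\lambda_\epsilon$ stay in a fixed disc of radius less than $1$. Define $\ell^\epsilon=(|\lambda_\epsilon|^2-|\lambda|^2)/(2\epsilon)$. This function is smooth, equals $\ell_{K'}(L)$ at $\epsilon=0$, and satisfies
$$1-|\lambda_\epsilon|^2=2\epsilon(\kappa'-\ell^\epsilon).$$
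So the profile is stable exactly when $\kappa'>\ell^\epsilon$.

Decompose both factors $\mathcal M^t$ in the cost along $\lambda_\epsilon$, along $\bar\lambda_\epsilon$ if it is distinct, and along the rest of the spectrum. The terms that pair a critical eigenvalue with itself sum to
$$n_\lambda\operatorname{tr}(\mathcal QP_\epsilon W_\epsilon P_\epsilon^{\mathsf H})/(1-|\lambda_\epsilon|^2).$$
Since $P_0W_0=0$, we have $P_\epsilon W_\epsilon P_\epsilon^{\mathsf H}=\epsilon(w^{\mathsf H}\Psi w)\hat v\hat v^{\mathsf H}+O(\epsilon^2)$. Thus $E^\epsilon=n_\lambda\operatorname{tr}(\mathcal QP_\epsilon W_\epsilon P_\epsilon^{\mathsf H})/(2\epsilon)$ is smooth and equals $E_{K'}(L)$ at $\epsilon=0$.

Let $J^\epsilon$ be the sum of the other terms. Those that involve the rest of the spectrum are uniformly convergent geometric series. Those that pair $\lambda_\epsilon$ with $\bar\lambda_\epsilon$ occur only for non-real $\lambda$, and their denominators $1-\lambda_\epsilon^2$ and $1-\bar\lambda_\epsilon^2$ stay away from zero. So $J^\epsilon$ extends smoothly. At $\epsilon=0$, the identity $P_0W_0=0$ reduces it to $J_1(L)$. ∎

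### D.3 Proof of Lemma B.3

Write $E_{K'}(L)=E^\circ_{K'}(L)+q\,e(K')$, where $E^\circ\ge0$ and $e>0$ do not depend on $q$. Replace the variable $\kappa'$ with $p'=q\,e(K')/\kappa'^2$. Wherever $\mathcal J_{K',\kappa'}$ is finite,
$$\mathcal J_{K',\kappa'}(L)-p'\kappa'=J_1(L)+p'\ell_{K'}(L)+\frac{E^\circ_{K'}(L)+p'\ell_{K'}(L)^2}{\kappa'-\ell_{K'}(L)}.\tag{D.1}$$
The last term is nonnegative. Since $\kappa'=\sqrt{q\,e(K')/p'}$, it is smooth in $(L,K',p',q^{-1/2})$ near $q^{-1/2}=0$ and vanishes there.

By (b) and the implicit function theorem, the equations $\nabla\mathcal J_{K',\kappa'}(K')=0$ and $h(K')=0$ have solutions $(K_q,p_q)\to(K,p)$ with nonsingular Jacobian. By (c), the function (D.1) at these solutions is at least $J_1(L)/3-2C$ for large $q$. It converges to $J_1+p\ell_K$ in $C^2$ on compact sets of stabilizing gains. By (a) and Lemma E.1, $K_q$ is its nondegenerate minimizer. ∎

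## E Auxiliary Results

**Lemma E.1.** Let $f_n,f$ be functions on a Euclidean space with values in $(-\infty,\infty]$, and let $K$ be a nondegenerate minimizer of $f$. Suppose that $f_n\to f$ in $C^2$ near $K$, that $K_n\to K$, and that $\nabla f_n(K_n)=0$. Suppose also that, whenever $f_n(L_n)\le f(K)+o(1)$ along a subsequence, the points $L_n$ have a limit point $L$ with $f(L)\le f(K)$. Then $K_n$ is a nondegenerate minimizer of $f_n$ for all large $n$.

*Proof.* For large $n$, the Hessian of $f_n$ is positive definite on a fixed ball around $K$, so $K_n$ is the only minimizer in that ball. If the claim fails, there are points $L_n$ outside the ball with $f_n(L_n)\le f_n(K_n)\to f(K)$ along a subsequence. They have a limit point $L\ne K$ with $f(L)\le f(K)$, a contradiction. ∎
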